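# An Exact Convergence Test for a Linear-Cost Generalized Eigenvector Algorithm Without Learning Rate Under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao's algorithm for the first generalized eigenvector of a Hermitian matrix pencil needs no learning rate, but it costs $10n^2+6n$ multiplications per update. We study the version that drops the inverse matrix and uses only $m$ fresh samples of each signal per update, at cost $O(mn)$. The inputs are independent and Gaussian, the largest generalized eigenvalue is simple, and the gain is any positive nonincreasing function of the weight norm. We prove a zero–one law. If a certain integral is finite, the direction of the weight vector converges almost surely to the first generalized eigenvector. Otherwise it is almost surely dense among all directions. The integral is that of the Dvoretzky–Erdős and Spitzer tests for Brownian motion. With Gao's gain, three real samples or two complex samples per update are necessary and sufficient for almost sure convergence. Two real samples or one complex sample give convergence in probability only, and almost sure convergence then fails for every unbiased update with the same gain, orthogonality and symmetries. With one real sample, no learning rate chosen from past data restores almost sure convergence.**

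***Index Terms*—Almost sure convergence, generalized eigenvector, integral test, learning rate, lower bound.**

## I. Introduction

Many tasks in array processing and pattern analysis reduce to the generalized Hermitian eigenvalue problem (GHEP)
$$R_yw=\lambda R_xw \tag{1}$$
where $R_x$ and $R_y$ are the positive definite covariance matrices of two $n$-dimensional signals. An optimal beamformer, for example, is the eigenvector $v_1$ of the largest eigenvalue, called the first generalized eigenvector. When only samples are available, $v_1$ has to be learned online.

Online algorithms such as [2] contain a learning rate whose admissible range depends on the unknown eigenvalues. Gao [1] removed it by the update
$$w(k+1)=w(k)+\hat R_x^{-1}\hat G(w(k)),\qquad \hat G(w)=\frac{\hat R_yw}{w^H\hat R_yw}-\frac{\hat R_xw}{w^H\hat R_xw} \tag{2}$$
where $\hat R_x$ and $\hat R_y$ are exponentially weighted sample matrices. The growing weight norm takes over the role of the learning rate. Convergence is analyzed in [1] through the deterministic discrete-time (DDT) system, in which the true matrices replace the sample matrices. That paper closes by asking for cheaper algorithms of this kind and for a general way to remove learning rates.

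Linear-cost algorithms for the GHEP are known [3], [4]. They have finite-sample guarantees beyond Gaussian data, but their step sizes are set from bounds on the data or the spectrum. A growing norm was studied as an automatic step size in [5] and [6], for noise of bounded variance. For heavy-tailed noise, a critical decay rate of a prescribed schedule was found in [7]. To our knowledge, no necessary and sufficient condition for almost sure convergence was known when the norm generates the step. In that setting, the step is determined by the same rare samples that threaten convergence.

How much of (2) can be discarded before convergence is lost? We remove the inverse and the forgetting factors, and form $\hat G$ from $m$ fresh samples of each signal. For independent Gaussian inputs and a simple largest eigenvalue, our contributions are as follows.

1) One integral decides between almost sure convergence and an almost surely dense trajectory, for every positive nonincreasing gain (Theorems 2 and 3).

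2) With Gao's gain and real inputs, the algorithm fails in probability for $m=1$, converges only in probability for $m=2$, and converges almost surely for $m\ge3$. The numbers of turns larger than $45^\circ$ in the first two cases are asymptotic to $\pi^{-1}\log k$ and $\frac12\log\log k$, for every such pencil. In the third case the averaged iterate has error $O(k^{-1/2})$ in probability (Corollary 1 and Theorems 4–6).

3) Almost sure convergence cannot be restored by any learning rate based on past data when $m=1$. Nor can it be restored by another unbiased update with the same gain, orthogonality and symmetries when $m=2$ (Theorems 7 and 8, here stated for real inputs).

The lower bounds do not cover clipped updates or updates that reuse old samples, such as (2) itself.

Section II defines the algorithm, and Section III treats its equilibrium points. Section IV proves the integral test. Section V examines Gao's gain, Section VI extends the lower bounds, and Section VII concludes.

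## II. Preliminaries and Linear-Cost Learning Algorithm

### A. Notations

The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $n\ge2$. We use the following symbols.

- $[w]$: the direction of $w$, that is, the line $\mathbb Fw$ as a point of projective space;
- $\theta\in[0,\pi/2]$: the Euclidean angle between $[w]$ and $[v_1]$;
- $\nu$: the number $m$ for real inputs and $2m$ for complex inputs;
- $\mathcal F_k$: the history before update $k$, with conditional mean $E_k$ and probability $\Pr_k$;
- $D,D^2$: real derivatives.

Positive constants $c,C$ may change from line to line. They may depend on the pencil, $m$, the gain and $w(0)$, but not on $k$ or the current direction. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$. "Almost surely" is abbreviated a.s.

### B. Generalized Eigen-Decomposition

Throughout, $R_yv_i=\lambda_iR_xv_i$, $v_i^HR_xv_j=\delta_{ij}$, and $\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$. For a unit vector $u$, define
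$$\rho(u)=\frac{u^HR_yu}{u^HR_xu},\qquad g(u)=\frac{(R_y-\rho R_x)u}{u^HR_yu}. \tag{3}$$
Then $u^Hg=0$ and $D\rho(u)[h]=2\rho\operatorname{Re}(g^Hh)$. The zeros of $g$ are the generalized eigenvectors.

Let $r$ be one third of the least distance between distinct eigenvalues. For $u=\sum z_iv_i$ we have $\sum|z_i|^2\asymp1$ and
$$\|g\|^2\asymp\sum_i(\lambda_i-\rho)^2|z_i|^2,\qquad \rho-\lambda=\frac{\sum_i(\lambda_i-\lambda)|z_i|^2}{\sum_i|z_i|^2}.$$
Since $\sum_{i\ge2}|z_i|^2\asymp\sin^2\theta$, it follows that
$$\lambda_1-\rho\asymp\sin^2\theta,\qquad \|g\|\le C\sin\theta. \tag{4}$$
Moreover, for each eigenvalue $\lambda$,
$$|\rho-\lambda|\le C\sum_{\lambda_i\ne\lambda}|z_i|^2\le C\|g\|^2\qquad\text{if }|\rho-\lambda|\le r. \tag{5}$$

### C. Linear-Cost Learning Algorithm

All samples are independent, zero-mean and Gaussian, and they are circular if $\mathbb F=\mathbb C$. Update $k$ uses $m$ fresh samples of each signal. Let $\hat G_k$ be the function in (2) with $\hat R_x=\sum_{j=1}^mx_jx_j^H$ and $\hat R_y=\sum_{j=1}^my_jy_j^H$.

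A *gain* is a nonincreasing function $\eta:(0,\infty)\to(0,\infty)$. From any fixed $w(0)\ne0$, the algorithm is
$$w(k+1)=w(k)+\eta(s_k)\,s_k\,\hat G_k(w(k)),\qquad s_k=\|w(k)\|^2. \tag{6}$$
We call $\eta(s)=1/s$ *Gao's gain*, since it gives $w(k+1)=w(k)+\hat G_k(w(k))$. This update never forms a matrix. It takes $(4m+2)n+O(m)$ multiplications and $O(n)$ storage.

Put $u_k=w(k)/\sqrt{s_k}$, $\eta_k=\eta(s_k)$ and $\xi_k=\hat G_k(u_k)$. Since $u_k^H\xi_k=0$,
$$w(k+1)=\sqrt{s_k}\,(u_k+\eta_k\xi_k),\qquad \ell_k:=\log\frac{s_{k+1}}{s_k}=\log(1+\eta_k^2\|\xi_k\|^2). \tag{7}$$
This is the norm identity of [1]. It shows that $\eta_k\le\eta_0$, and that update $k$ turns the direction by the angle $\arctan(\eta_k\|\xi_k\|)$.

### D. Distribution of the Update

The next lemma rests on the classical law of a Gaussian regression coefficient.

*Lemma 1:* Given $\mathcal F_k$, and with $u=u_k$,
$$\xi_k=g(u)+Z_y/\chi_y-Z_x/\chi_x \tag{8}$$
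with four independent random variables. Each $\chi$ is the norm of a standard Gaussian vector in $\mathbb F^m$. Each $Z$ is a centered Gaussian vector in $u^\perp$ whose covariance on $u^\perp$ lies between $cI$ and $CI$. Uniformly in $u$,
$$\Pr\nolimits_k(\|\xi_k\|>t)\asymp\min(1,t^{-\nu}),\qquad \lim_{t\to\infty}t^\nu\Pr\nolimits_k(\|\xi_k\|>t)=\kappa(u)\asymp1. \tag{9}$$

*Proof:* Let $q=u^HR_yu$ and $a_j=u^Hy_j/\sqrt q$. Then $y_j=a_jR_yu/\sqrt q+y_j'$, where $y_j'$ is independent of $a_j$ and has covariance $R_y-R_yuu^HR_y/q$. The kernel of this matrix is $\mathbb Fu$. With $\chi_y^2=\sum|a_j|^2$,
$$\frac{\hat R_yu}{u^H\hat R_yu}=\frac{R_yu}{q}+\frac{Z_y}{\chi_y},\qquad Z_y=\frac{\sum_j\bar a_jy_j'}{\sqrt q\,\chi_y}.$$
Given the $a_j$, the vector $Z_y$ is Gaussian with a covariance that does not depend on them. The $x$ term is treated in the same way. Compactness of the sphere gives the covariance bounds.

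For a constant $c_\nu>0$ and all $b\ge0$, we have $\Pr(\chi_y\le b)=c_\nu b^\nu+O(b^{\nu+2})$. Hence
$$\Pr\nolimits_k(\|Z_y\|/\chi_y>t)=c_\nu t^{-\nu}E_k\|Z_y\|^\nu+O(t^{-\nu-2}).$$
Both noise terms in (8) exceed $t^{2/3}$ in norm with probability $O(t^{-4\nu/3})$. Outside that event, $\|\xi_k\|$ is within $C+t^{2/3}$ of the larger norm. The two tails therefore add, which proves the limit in (9). The first estimate follows by monotonicity in $t$. ■

Let $\chi=\min(\chi_x,\chi_y)$, which has density $\asymp b^{\nu-1}$ at $b$ on every bounded interval. For a gain value $\eta\le\eta_0$, write
$$\eta\xi_k=\eta g+tZ,\qquad t=\eta/\chi,\qquad \tau=\min(1,t). \tag{10}$$
Let $E'$ denote the mean given $\mathcal F_k,\chi_x,\chi_y$. Under this conditioning, $Z$ is a centered Gaussian vector in $u^\perp$ with covariance between $cI$ and $CI$. Define
$$\gamma(\eta)=\begin{cases}\eta,&\nu=1\\ \eta^2\log(e+1/\eta),&\nu=2\\ \eta^2,&\nu\ge3.\end{cases}$$
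Integrating the tails of $\|\xi_k\|$ and $1/\chi$ gives, for $\eta=\eta_k$,
$$E_k\ell_k\asymp E_k\min(1,\ell_k)\asymp E_k\tau^2\asymp\gamma(\eta),\qquad E_k\tau^{2\nu}\le C\eta^\nu. \tag{11}$$
If $\nu\ge2$, it also gives $E_k\tau^3=o(\gamma(\eta))$ as $\eta\to0$.

We use two standard facts.

(F1) [10] Let $V_k,a_k,b_k\ge0$ be finite and adapted, with $E_kV_{k+1}\le V_k-a_k+b_k$. On the event $\sum b_k<\infty$, a.s. $V_k$ has a finite limit and $\sum a_k<\infty$.

(F2) [11, Ch. 12] Let $Y_k\ge0$ be $\mathcal F_{k+1}$-measurable. On $\sum E_kY_k<\infty$, a.s. $\sum Y_k<\infty$. If $E_kY_k^2\le CE_kY_k<\infty$, then on $\sum E_kY_k=\infty$, a.s. $\sum_{j<k}Y_j\sim\sum_{j<k}E_jY_j$.

## III. Stability of the Equilibrium Points

Without the inverse matrix, the projection onto $v_1$ need not be monotone as it is in [1]. We therefore build a Lyapunov function that the noise decreases at every wrong equilibrium. Bending a potential near its saddle points for this purpose is an idea from the theory of diffusions [12].

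*Lemma 2:* Let $\nu\ge2$. There is a smooth function $F(w)$, depending only on $[w]$, such that for unit vectors $u$,
$$F\asymp\sin^{2\nu}\theta,\qquad \|D^2F\|\le C\sin^{2\nu-2}\theta, \tag{12}$$
$$DF[g]\le-c(\lambda_1-\rho)^{\nu-1}\|g\|^2, \tag{13}$$
$$E'D^2F[Z,Z]\le-c+C\|g\|^2\qquad\text{if }\rho\le\lambda_1-r. \tag{14}$$

*Proof:* Let $\lambda$ range over the distinct eigenvalues below $\lambda_1$, and put $\Pi(t)=\prod_\lambda(t-\lambda)$. Since $v_1^H(R_y-\lambda R_x)v_1>0$, the Hermitian matrix $R_y-\lambda R_x$ has a unit eigenvector $p_\lambda$ with eigenvalue $h_\lambda>0$. Choose a smooth $\phi_\lambda:\mathbb R\to[0,1]$ that equals one within $r/2$ of $\lambda$ and vanishes beyond distance $r$. For a small $\delta>0$, set
$$\Theta=\int_{\rho}^{\lambda_1}(\lambda_1-t)^{\nu-1}\big(\delta^4+\Pi(t)^2\big)\,dt,\qquad \psi_\lambda=\frac{|p_\lambda^Hw|^2}{\|w\|^2},$$
$$\Psi=\sum_\lambda\phi_\lambda(\rho)\psi_\lambda,\qquad F=\Theta-\delta^3\Psi.$$
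Until $\delta$ is fixed, the constants below do not depend on it.

We have $0\le\Psi\le1$. On the support of $\Psi$, $\rho\le\lambda_1-2r$ and thus $\Theta\ge c$. For small $\delta$, the estimates (12) now follow from (4) and the chain rule.

Next, completing a square gives
$$D\psi_\lambda[g]=\frac{2h_\lambda|p_\lambda^Hu|^2+2(\lambda-\rho)\operatorname{Re}\big(\overline{p_\lambda^Hu}\;p_\lambda^HR_xu\big)}{u^HR_yu}\ge-C(\rho-\lambda)^2.$$
Also $|\phi_\lambda'(\rho)|\le C|\rho-\lambda|$ and $D\rho[g]=2\rho\|g\|^2$. By (5), we obtain $D\Psi[g]\ge-C|\Pi(\rho)|\|g\|^2$. On the other hand,
$$D\Theta[g]=-2\rho(\lambda_1-\rho)^{\nu-1}\big(\delta^4+\Pi(\rho)^2\big)\|g\|^2,$$
which is at most $-c\delta^2|\Pi(\rho)|\|g\|^2$ on the support of $\Psi$. For small $\delta$ we therefore have $DF[g]\le\frac12D\Theta[g]$ everywhere. This gives (13).

Finally, suppose that $g(u)=0$ and $\rho(u)=\lambda<\lambda_1$. Then $D\rho=0$. Also $p_\lambda\in u^\perp$, because $u$ lies in the kernel of $R_y-\lambda R_x$. Hence
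$$E'D^2F[Z,Z]\le C\delta^4E'\|Z\|^2-2\delta^3E'|p_\lambda^HZ|^2\le C\delta^4-c\delta^3.$$
Fix $\delta$ so that this is negative and the earlier requirements hold. The pairs formed by $u$ and an admissible covariance of $Z$ make up a compact set, so (14) follows by continuity. ■

*Theorem 1:* If $\nu\ge2$, then
$$E_kF(u_{k+1})\le\big(1-c\gamma(\eta_k)\big)F(u_k)+C\eta_k^\nu. \tag{15}$$

*Proof:* Since $F$ is bounded, it suffices to treat small $\eta=\eta_k$. Write $\gamma=\gamma(\eta)$, $h=\eta g+tZ$ and $\Delta=F(u+h)-F(u)$. As $h\perp u$, the segment from $u$ to $u+h$ stays outside the open unit ball, where the derivatives of $F$ are bounded.

Suppose first that $\rho\le\lambda_1-r$. If $t\le1$, Taylor's formula, (13) and (14) give
$$E'\Delta\le-c\eta\|g\|^2+C(\eta^2+\tau^2)\|g\|^2-c\tau^2+C(\eta^3+\tau^3).$$
If $t>1$, the same inequality holds after enlarging the last constant. Averaging with (11) yields
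$$E_k\Delta\le-(c\eta-C\gamma)\|g\|^2-c\gamma+o(\gamma).$$
Since $\gamma=o(\eta)$ and $F$ is bounded, this implies (15).

Now suppose that $\rho>\lambda_1-r$, and put $d=\sin\theta$. By (4), (5) and (13), $DF[g]\le-cd^{2\nu}$. Along the segment, $\sin\theta\le d+\|h\|$. Thus (12) gives
$$\Delta\le DF[h]+C\big(d^{2\nu-2}\|h\|^2+\|h\|^{2\nu}\big).$$
Use this bound when $t\le1$, and the boundedness of $F$ when $t>1$. By (11) and Young's inequality,
$$E_k\Delta\le-c\eta d^{2\nu}+C\gamma d^{2\nu-2}+C\eta^\nu\le-\tfrac c2\eta d^{2\nu}+C\gamma^\nu\eta^{1-\nu}+C\eta^\nu.$$
For small $\eta$ we have $\gamma\le\eta$ and $\gamma^\nu\eta^{1-\nu}\le\eta^\nu$. Together with (12), this proves (15). ■

## IV. Convergence Characteristic Analysis

### A. Analysis Preliminary

Define
$$J=\int_1^\infty \operatorname{cap}_\nu(\eta(s))\,\frac{ds}{s},\qquad \operatorname{cap}_\nu(\eta)=\frac{\eta^\nu}{\gamma(\eta)}=\begin{cases}1,&\nu=1\\ 1/\log(e+1/\eta),&\nu=2\\ \eta^{\nu-2},&\nu\ge3.\end{cases} \tag{16}$$
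We distinguish *Case 1*, where $J<\infty$, from *Case 2*, where $J=\infty$.

*Lemma 3:* Almost surely, $s_k\to\infty$ and $\sum\gamma(\eta_k)=\infty$. The sum $\sum\eta_k^\nu$ is a.s. finite in Case 1 and a.s. infinite in Case 2.

*Proof:* If $s_k$ stays bounded, then $\eta_k$ stays away from zero. By (9) and (F2), $\ell_k\ge1$ then occurs infinitely often, which is a contradiction. So $\sum\ell_k=\infty$ a.s., and (11) and (F2) give $\sum\gamma(\eta_k)=\infty$.

Put $\sigma_k=\log s_k$ and $\varphi(\sigma)=\operatorname{cap}_\nu(\eta(e^\sigma))$. Since $\varphi$ is nonincreasing,
$$\sum_k\varphi(\sigma_k)\min(1,\ell_k)\le\int_{\sigma_0-1}^\infty\varphi,\qquad \sum_k\varphi(\sigma_k)\ell_k\ge\int_{\sigma_0}^\infty\varphi.$$
By (11), the $k$th term of either sum has conditional mean $\asymp\eta_k^\nu$. In Case 1, take expectations in the first inequality. In Case 2, apply (F2) to the second. ■

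### B. Convergence Analysis in Case 1

*Theorem 2:* If $J<\infty$, then $[w(k)]\to[v_1]$ a.s., for every $w(0)\ne0$.

*Proof:* Finiteness of $J$ forces $\nu\ge2$. By (15), Lemma 3 and (F1), $F(u_k)$ converges and $\sum\gamma(\eta_k)F(u_k)<\infty$. Since $\sum\gamma(\eta_k)=\infty$, the limit is zero. Now use (12). ■

### C. Convergence Analysis in Case 2

*Theorem 3:* If $J=\infty$, then for every $w(0)\ne0$, a.s. $[w(k)]$ visits every nonempty open set of directions infinitely often.

*Proof:* Let $\mathcal U$ be such a set. Choose a basis of unit vectors $b_1,\dots,b_n$ and $\varepsilon>0$ such that every vector within $\varepsilon$ of some $b_i$ has its direction in $\mathcal U$.

For each unit $u$, some $i$ satisfies $|u^Hb_i|\ge c$. The vector $h_0=b_i/(u^Hb_i)-u$ lies in $u^\perp$ and has norm at most $C$. Moreover, $[u+h]\in\mathcal U$ whenever $\|h-h_0\|<\varepsilon$.

The event $\eta_k\le\chi\le2\eta_k$ has conditional probability at least $c\eta_k^\nu$. On it, $t\in[1/2,1]$, so the conditionally Gaussian vector (10) falls within $\varepsilon$ of $h_0$ with probability bounded below. Hence
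$$\Pr\nolimits_k\big([w(k+1)]\in\mathcal U\big)\ge c_{\mathcal U}\,\eta_k^\nu. \tag{17}$$
Apply Lemma 3 and (F2) to each member of a countable base of open sets. ■

### D. Analysis Conclusions and Remarks

Evaluating (16) gives the sample thresholds.

*Corollary 1:* With Gao's gain, the direction in (6) converges a.s. to $[v_1]$ if and only if $\nu\ge3$. This means $m\ge3$ for real inputs and $m\ge2$ for complex inputs. For $\nu=2$, every rational gain fails, while $\eta(s)=e^{-s}$ succeeds. For $\nu=1$, every gain fails.

*Remark 1:* Let $B$ be a Brownian motion in $\mathbb R^\nu$, and let $\eta$ decrease to zero. Then $J<\infty$ is exactly the condition under which a.s. $\|B_t\|>\sqrt t\,\eta(t)$ for all large $t$. This is the test of Dvoretzky and Erdős [8] for $\nu\ge3$ and of Spitzer [9] for $\nu=2$. Our proofs do not use it.

*Remark 2:* A prescribed learning rate can decay so fast that learning stops. Theorem 2 needs no lower bound on the gain, because the gain decreases only when the weight vector moves.

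*Remark 3:* Suppose that $R_x$ is known, and that (2) is run with $\hat R_x=R_x$ and a fresh block estimate of $R_y$. In the coordinates $R_x^{1/2}w$, this is (7) with Gao's gain and with the last term of (8) absent. The proofs are unchanged, so the threshold is still $\nu\ge3$. For every $\nu\ge2$, the conditional mean of this update is exactly the DDT system of [1]. The DDT method therefore cannot detect the failure at $\nu=2$.

## V. Behavior Under Gao's Gain

In this section $\eta(s)=1/s$. With $Q_k=\|\xi_k\|^2$, (7) gives
$$s_{k+1}=s_k+Q_k/s_k,\qquad s_{k+1}^2=s_k^2+2Q_k+Q_k^2/s_k^2. \tag{18}$$

### A. Growth of the Norm

*Lemma 4:* For every $\nu$, $Es_k^{-1}\le Ck^{-1/2}$. In addition:

1) If $\nu=1$, then $\log s_k\sim\log k$ a.s., and both $s_k/k$ and $k/s_k$ are bounded in probability.

2) If $\nu=2$, then $\log\log s_k\sim\log\log k$ a.s., and $\Pr(ck\log k\le s_k^2\le Ck\log k)\to1$.

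*Proof:* By (9), the number of $j<k$ with $Q_j>1$ stochastically dominates a binomial variable $B$ with parameters $k$ and $c$. Since $E(1+B)^{-1}\le1/(ck)$, (18) and Jensen's inequality prove the first claim.

Because $s_k\ge\max_{j<k}\|\xi_j\|$ and $s_k\ge s_0$, (9) also gives
$$\Pr(s_k\le t)\le\exp(-ckt^{-\nu}),\qquad t>0. \tag{19}$$
Integrating the tail (9) yields $E_ks_{k+1}^{1/3}\le s_k^{1/3}+Cs_k^{1/3}\gamma(1/s_k)$.

For $\nu=1$, (19) gives $Es_k^{-2/3}\le Ck^{-2/3}$, so $Es_k^{1/3}\le Ck^{1/3}$. For $\nu=2$, the expected increments are bounded, so $Es_k^{1/3}\le Ck$. These bounds and (19) prove the boundedness in 1). They also prove both a.s. statements, by Markov's inequality, the Borel–Cantelli lemma along powers of two, and monotonicity of $s_k$.

It remains to prove the last claim. Let $U_j$ be the conditional tail function of $Q_j$, evaluated at $Q_j$. The $U_j$ are independent and uniform on $(0,1)$, and (9) gives $c/U_j-1\le Q_j\le C/U_j$. The truncated weak law of large numbers gives $(k\log k)^{-1}\sum_{j<k}1/U_j\to1$ in probability. For the remaining term in (18),
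$$E\sum_{j<k}\min(Q_j^2/s_j^2,\;k\log k)\le C\sqrt{k\log k}\sum_{j<k}Es_j^{-1}\le Ck\sqrt{\log k}.$$
Thus $\sum_{j<k}Q_j^2/s_j^2<k\log k$ with probability tending to one. Summing (18) completes the proof. ■

### B. Below the Threshold

*Theorem 4:* Fix $\alpha\in(0,\pi/2)$. Let $N_k$ count the updates before time $k$ that turn the direction by more than $\alpha$. Almost surely,
$$N_k\sim\frac{\cot\alpha}{\pi}\log k\quad\text{if }\nu=1,\qquad N_k\sim\frac{\cot^2\alpha}{2}\log\log k\quad\text{if }\nu=2.$$

*Proof:* Put $A_k=\sum_{j<k}\kappa(u_j)s_j^{-\nu}$, which diverges by Lemma 3. Update $j$ is counted when $\|\xi_j\|>s_j\tan\alpha$. Hence (9) and (F2) give $N_k\sim A_k\cot^\nu\alpha$. By (9),
$$E_j\ell_j=\int_0^\infty\frac{2t}{1+t^2}\Pr\nolimits_j(\|\xi_j\|>s_jt)\,dt\sim\begin{cases}\pi\kappa(u_j)/s_j,&\nu=1\\ 2\kappa(u_j)s_j^{-2}\log s_j,&\nu=2.\end{cases}$$
A similar integration gives $E_j\ell_j^2\le Cs_j^{-\nu}$. For $\nu=1$, (F2) therefore gives $\log s_k\sim\pi A_k$.

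For $\nu=2$ and $s_j\ge e$, the increment of $\log\log s_j$ is $\log(1+\ell_j/\log s_j)$. Its conditional mean is $\sim2\kappa(u_j)s_j^{-2}$, and its conditional second moment is at most $Cs_j^{-2}$. Thus (F2) gives $\log\log s_k\sim2A_k$. Lemma 4 finishes both cases. ■

*Theorem 5:* If $\nu=2$, then $[w(k)]\to[v_1]$ in probability. If $\nu=1$, then $\liminf_k\Pr([w(k)]\in\mathcal U)>0$ for every nonempty open set $\mathcal U$ of directions.

*Proof:* Let $\nu=2$. Fix $M>1$ and put $k_0=\lfloor k/M\rfloor$. Let $\mathcal A_j$ be the event that $ci\log i\le s_i^2\le Ci\log i$ for all $k_0\le i\le j$. Apply Lemma 4 at the times $k_0,2k_0,4k_0,\dots$ and use monotonicity in between. This gives $\Pr(\mathcal A_k)\to1$, with $c,C$ independent of $M$.

By (15), the numbers $a_j=E[F(u_j)1_{\mathcal A_j}]$ satisfy
$$a_{j+1}\le(1-c/j)\,a_j+C/(j\log j).$$
Therefore $\limsup_kEF(u_k)\le CM^{-c}$. Letting $M\to\infty$ proves the first claim.

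Let $\nu=1$. Choose a smooth function $\beta$ of the direction, with values in $[0,1]$, supported in $\mathcal U$ and equal to one on a nonempty open set $\mathcal U'$. Taylor's formula and (10) give $|E'\beta(u_{j+1})-\beta(u_j)|\le C(\eta_j+\tau^2)$. By (11), the conditional drifts of $\beta(u_j)$ and $\log s_j$ are thus at most $C/s_j$ in absolute value.

Put $k_0=k-\lfloor\varepsilon k\rfloor$ with $0<\varepsilon<1/2$. By Lemma 4, there is an $M$, independent of $\varepsilon$, such that $k/M\le s_{k_0}\le Mk$ with probability at least $1/2$. Condition on $\mathcal F_{k_0}$ within this event, so that $\sum_{k_0\le j<k}1/s_j\le\varepsilon M$. For small fixed $\varepsilon$, the drift bounds have two consequences:

- By Markov's inequality, $s_k\le2Mk$ with probability at least $3/4$.
- Given a first visit to $\mathcal U'$ during $(k_0,k]$, the mean of $\beta(u_k)$ is at least $1/2$.

Let $p$ be the probability of such a visit. If $p<1/4$, then at each $j\in[k_0,k)$, with probability at least $1/2$, no visit has occurred and $s_j\le2Mk$. In that case (17) gives $p\ge c_{\mathcal U'}\lfloor\varepsilon k\rfloor/(4Mk)$. So $p$ is bounded away from zero, and the second claim follows. ■

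### C. Accuracy Above the Threshold

Averaging, as in [13], gives the same order of accuracy as an eigen-decomposition of the full sample matrices. We write $O_P$ for a bound in probability.

*Theorem 6:* For real inputs and $m\ge3$, the angle between $[\sum_{j<k}u_j]$ and $[v_1]$ is $O_P(k^{-1/2})$.

*Proof:* Here $E_j\xi_j=g(u_j)$ and $E_jQ_j\le C$. By (18) and Lemma 4, $Es_k\le C\sqrt k$. By (7),
$$\xi_j=(s_{j+1}u_{j+1}-s_ju_j)-\big(s_{j+1}-\sqrt{s_js_{j+1}}\big)u_{j+1}.$$
The last coefficient lies in $[0,s_{j+1}-s_j]$, so $\|\sum_{j<k}\xi_j\|\le2s_k$. Subtracting the martingale part gives $\sum_{j<k}g(u_j)=O_P(\sqrt k)$.

Put $d_j=\lambda_1-\rho(u_j)$. Taylor's formula and (18) give
$$E_j[s_{j+1}d_{j+1}]\le s_jd_j-c\|g(u_j)\|^2+C/s_j.$$
Hence $E\sum_{j<k}\|g(u_j)\|^2\le C\sqrt k$. Theorem 2, (4) and (5) then show that $\sum_{j<k}\sin^2\theta_j=O_P(\sqrt k)$.

With $q_1=v_1^TR_yv_1/\|v_1\|^2$, we have $g(u)=(R_y-\lambda_1R_x)u/q_1+O(\sin^2\theta)$. The kernel of this matrix is $\mathbb Rv_1$. The component of $\sum_{j<k}u_j$ orthogonal to $v_1$ is therefore $O_P(\sqrt k)$.

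Finally, $u_j^Tu_{j+1}>0$ and $\theta_j\to0$, so $u_j$ converges with a fixed sign. Thus $\|\sum_{j<k}u_j\|\sim k$. ■

## VI. Lower Bounds for Other Learning Rates and Updates

### A. Arbitrary Learning Rates

*Theorem 7:* Let $\nu=1$ and $[w(0)]\ne[v_1]$. Replace $\eta(s_k)$ in (6) by any finite $\mathcal F_k$-measurable $\eta_k\ge0$, which may also depend on the true pencil. Then $[w(k)]\to[v_1]$ with probability zero.

*Proof:* By (9), a turn larger than $\pi/4$ has conditional probability at least $c\min(1,\eta_k)$. So (F2) excludes convergence on the event $\sum\eta_k=\infty$.

Put $V_k=-\log\sin\theta_k\ge0$. It is a.s. finite, because $\xi_k$ has a density on $u_k^\perp$. Let $P$ be the orthogonal projection onto $v_1^\perp$. By (4), $\|g(u)\|\le C_1\|Pu\|$ for some $C_1$.

Suppose that $\eta_k\le1/(2C_1)$. Put $a=P(u_k+\eta_kg)$ and $b=a/\|a\|$. Then
$$\|a\|\ge(1-C_1\eta_k)\sin\theta_k,\qquad \|P(u_k+\eta_k\xi_k)\|\ge\big|\,\|a\|+\eta_kb^T(\xi_k-g)\big|.$$
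By (8) with $m=1$, the variable $W=\eta_kb^T(\xi_k-g)$ is conditionally centered Cauchy, of some scale $\sigma\ge0$. Hence
$$E_k\log\big|\,\|a\|+W\big|=\tfrac12\log(\|a\|^2+\sigma^2)\ge\log\|a\|.$$
Since $V_{k+1}=\ell_k/2-\log\|P(u_k+\eta_k\xi_k)\|$ and $E_k\ell_k\le C\eta_k$, we obtain $E_kV_{k+1}\le V_k+C\eta_k$.

For each $K$, apply (F1) from time $K$, stopping at the first $k\ge K$ with $\eta_k>1/(2C_1)$. On the event $\sum\eta_k<\infty$, some $K$ has no such stopping. Then $V_k$ has a finite limit, so $\theta_k\not\to0$. ■

### B. Arbitrary Unbiased Updates

Could a better estimator of $g$ lower the threshold in Corollary 1? Let $X_k,Y_k\in\mathbb F^{n\times m}$ be the two sample blocks, and consider
$$w(k+1)=w(k)+\Phi(u_k;X_k,Y_k)/\|w(k)\|. \tag{20}$$
We require the measurable function $\Phi$ to share three properties that $\hat G$ has for $\nu\ge2$.

1) $\Phi(u;X,Y)$ is orthogonal to $u$.

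2) $\Phi(Uu;aUX,bUY)=U\Phi(u;X,Y)$ for all unitary $U$ over $\mathbb F$ and all $a,b>0$.

3) $\Phi$ is integrable with mean $g(u)$ for all positive definite $R_x,R_y$.

*Theorem 8:* If $\nu\le2$, every such algorithm a.s. turns its direction by more than $\pi/4$ infinitely often.

The proof uses completeness and the Hammersley–Chapman–Robbins bound [14]. It then adapts Kesten's observation [15] that independent, identically distributed positive terms of infinite mean exceed the sum of their predecessors infinitely often.

*Proof:* We first show that $\Phi$ has infinite variance. Take $u=e_1$ and $R_x=I$. Let
$$y=(a,\;ba+\omega_2,\;\omega_3,\dots,\omega_n)^T$$
where $b$ is real, the $\omega_i$ are standard Gaussian, and $a$ is Gaussian with variance $\sigma^2$, all independent. Then $g(e_1)=be_2$.

Let $f$ be the real part of the second entry of $\Phi$, and let $R$ be the norm of the first row of $Y$. Given $R$, the law of the blocks does not depend on $\sigma$. Since $f$ has mean $b$ for every $\sigma$, uniqueness of Laplace transforms gives $E_b[f\mid R]=b$ for almost every $R$.

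Given $R$, the likelihood ratio of the parameter $b$ against $0$ has variance $\exp(\nu b^2R^2/m)-1$. The Cauchy–Schwarz inequality yields
$$b^2\le E_0[f^2\mid R]\,\big(\exp(\nu b^2R^2/m)-1\big).$$
Letting $b\to0$ along a sequence gives $E_0[f^2\mid R]\ge m/(\nu R^2)$. As $ER^{-2}=\infty$ for $\nu\le2$, we get $E\|\Phi\|^2=\infty$ when $R_x=R_y=I$.

Let $H(t)=\Pr(\|\Phi\|^2>t)$ for that pair of matrices. By 2), $H$ does not depend on $u$. It is everywhere positive, and $\mu(t)=\int_0^tH$ tends to infinity. For a general pencil, the blocks normalized in Frobenius norm have densities bounded above and below on their spheres. So $Q_k=\|\Phi(u_k;X_k,Y_k)\|^2$ satisfies $\Pr_k(Q_k>t)\asymp H(t)$.

Put $S_k=s_k^2$. By 1), (18) still holds, and a turn exceeds $\pi/4$ exactly when $Q_k>S_k$. By (F2), it suffices to show that $\sum H(S_k)=\infty$ a.s.

On the contrary event, $S_k\to\infty$, and (F2) gives $Q_k\le S_k$ eventually. Then $S_{k+1}\le S_k+3\min(Q_k,S_k)$, and the concavity of $\mu$ gives
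$$\log\mu(S_{k+1})-\log\mu(S_k)\le3\min(Q_k,S_k)\,\frac{H(S_k)}{\mu(S_k)}.$$
The right side has conditional mean at most $CH(S_k)$, so it is summable by (F2). Hence $\mu(S_k)$ stays bounded, which contradicts $S_k\to\infty$. ■

## VII. Conclusion

For independent Gaussian inputs and a simple largest eigenvalue, Gao's mechanism works without any matrix or forgetting factor. Three real samples of each signal and $14n+O(1)$ multiplications per update give almost sure convergence from every nonzero initial vector. Two real samples do not, and no unbiased update in the class (20) changes this. The integral (16) determines exactly which other nonincreasing functions of the norm can replace the learning rate in (6). Finite-sample bounds and non-Gaussian inputs remain to be treated.
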